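# Privacy noise can turn online Huber regression into mean regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Huber functional stochastic gradient descent (PH-FSGD) clips each residual and adds a Gaussian process to each update. Clipping is meant to provide robustness, and the centred privacy noise is expected to cost only variance. We show that this noise can change the function being estimated. Consider periodic Matérn kernels with eigenvalue decay $i^{-\alpha}$, a stream of length $n$, and a step size of order $n^{-\zeta}$ with $0\le\zeta<1$. The averaged estimator is consistent for the Huber regression function exactly when $\zeta>1/(1+\alpha)$. For $1/(2+2\alpha)<\zeta<1/(1+\alpha)$ and Matérn smoothness above one, its risk diverges, yet it converges weakly, at a polynomial rate, to the conditional mean. This holds with a fixed Huber threshold and skewed, heteroscedastic errors of finite variance. In this range the clipping bias disappears, and so does robustness to outliers. Without privacy noise, the same recursion remains robust.

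## 1 Introduction

The Huber loss trades bias for robustness [Huber, 1964]. With a fixed threshold, its minimizer resists outliers but generally differs from the mean under skewed errors. Its bounded gradient also suits local differential privacy (LDP). Gu et al. [2025] exploit both properties in PH-FSGD, which combines the Huber loss with averaged kernel SGD [Dieuleveut and Bach, 2016] and the Gaussian process mechanism [Hall et al., 2013].

Existing theory for such algorithms treats the target as determined by the clipped loss. Song et al. [2021] show that clipped private gradient descent for generalized linear models minimizes a Huberized objective, and Koloskova et al. [2023] give lower bounds on clipping bias. For smooth, strongly convex problems in fixed dimension, the additional bias of averaged SGD vanishes with the step size [Dieuleveut et al., 2020]. Bombari et al. [2025] describe private clipped regression precisely in high dimensions, but with Gaussian errors, for which the Huber and mean targets coincide.

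It is also known that noise can smooth a loss. This occurs in high-dimensional M-estimation [El Karoui et al., 2013] and in nonconvex SGD [Kleinberg et al., 2018]. Closest to our subject, Chen et al. [2020] reduce clipping bias by deliberately adding a separate perturbation before clipping. The noise in PH-FSGD is added after clipping and is multiplied by a small step size. However, it accumulates in infinitely many directions and enters every later residual. This raises the following question:

*Does the private estimator estimate the same function as its non-private counterpart?*

Table 1 summarizes the answer. Our contributions are as follows.

- **A sharp consistency threshold.** With step size $\gamma$, the private estimator fluctuates on a scale of at least $\gamma n^{1/(1+\alpha)}$. It is consistent exactly when this quantity vanishes. Several step sizes recommended by Gu et al. [2025] fail this condition.
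- **A change of estimand.** In a range of larger step sizes, the estimator converges weakly to the conditional mean. To our knowledge, this is the first proof that privacy noise alone moves a clipped algorithm from the Huber target to the least-squares target.
- **Loss of robustness.** In the same range, an arbitrarily small fraction of outliers can move the limit arbitrarily far, although every gradient is bounded.

Table 1: Behaviour of the averaged estimator for $\gamma\asymp n^{-\zeta}$, where $\zeta_c=1/(1+\alpha)$.

| Step size | Without privacy noise | With privacy noise |
|---|---|---|
| $\zeta_c<\zeta<1$ | Huber function, in $L^1$ | Huber function, in $L^1$ |
| $\zeta=\zeta_c$ | Huber function, in $L^1$ | risk bounded away from zero |
| $\zeta_c/2<\zeta<\zeta_c$ | Huber function, in $L^1$ | risk diverges; **conditional mean, weakly** |

## 2 Problem formulation

Let $(X_k,Y_k)$, $k\le n$, be independent copies of $(X,Y)$, where $X$ lies in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and
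$$Y=f^\star(X)+e,\qquad \mathbb E(e\mid X)=0 .$$
Fix $\tau>0$. The Huber loss is defined by $L_\tau(0)=0$ and $L_\tau'(y)=\psi(y)=\max\{-\tau,\min\{y,\tau\}\}$. Put
$$\Phi_x(y)=\mathbb E[L_\tau(e-y)\mid X=x],\qquad f_\tau(x)=f^\star(x)+\arg\min_y\Phi_x(y).$$
We call $f_\tau$ the Huber regression function.

**Assumption 1.** *$X$ has a density $p$ with $0<p_-\le p\le p_+<\infty$.*

**Assumption 2.** *For some $\alpha>1$, the kernel is $K(x,x')=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-\alpha d/2}e^{2\pi\mathrm i j\cdot(x-x')}$.*

This is the periodic Matérn kernel of smoothness $\nu=(\alpha-1)d/2$. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\alpha d/2$. With $K_x=K(x,\cdot)$, the operator $\Sigma=\mathbb E(K_X\otimes K_X)$ has eigenvalues of order $i^{-\alpha}$. Let $B^2=K(x,x)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$, $\|\cdot\|_q$ for Lebesgue norms, and $|Q|$ for volume. Constants in $\lesssim$ and $\asymp$ may depend on the model, $\tau$ and the privacy budget, but not on $n$. All bounds are for sufficiently large $n$.

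## 3 Methodology

We study recursion (7) of Gu et al. [2025] with a constant step size $\gamma=\gamma_n$. Starting from $\hat f_0=0$,
$$\hat f_k=\hat f_{k-1}+\gamma\,\psi\big(Y_k-\hat f_{k-1}(X_k)\big)K_{X_k}+\gamma\xi_k,\qquad \bar f_n=\frac1n\sum_{k=1}^n\hat f_k. \tag{1}$$
The $\xi_k$ are independent centred Gaussian processes with covariance $s^2K$. For $(\varepsilon,\delta)$-LDP, Gu et al. take $s^2=8\tau^2B^2\log(2/\delta)/\varepsilon^2$. We use only that $s>0$ is fixed. The non-private estimator, with $s=0$, is denoted by $\bar f_n^0$.

Three scales appear throughout:
$$T=n\gamma,\qquad D=n^{1/(1+\alpha)},\qquad \beta=\gamma D,\qquad\text{so that } T=\beta D^\alpha .$$

**Remark 1.** The rates of Gu et al. rest on their Assumption 3, which is used to dominate the noise covariance on $\mathcal H$ by a multiple of $\Sigma$. In an orthonormal basis of $\mathcal H$, however, the coordinates of $\xi_k$ are independent $N(0,s^2)$ variables. No compact operator dominates this covariance in infinite dimension, so that analysis does not apply here. The iterates are continuous functions that lie outside $\mathcal H$.

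## 4 Theoretical properties

We need two further assumptions.

**Assumption 3.** *$f^\star\in\mathcal H$ and $\mathbb E(e^2\mid X)\le\sigma^2<\infty$.*

**Assumption 4.** *$\mathbb P(|e|\le\tau/2\mid X)\ge\kappa>0$, and each $\Phi_x$ has a unique minimizer.*

The errors may be skewed or discrete, and their law may vary arbitrarily with $X$.

**Theorem 1** (Consistency threshold). *Suppose Assumptions 1–4 hold, $\gamma\lesssim1$ and $T\to\infty$.*

*(i) For every deterministic $h\in L^1$, $\mathbb E\|\bar f_n-h\|_1\gtrsim\beta$, uniformly in $h$. Moreover, $\mathbb E\|\bar f_n\|_1\lesssim1+\beta$.*

*(ii) $\mathbb E\|\bar f_n-f_\tau\|_1\to0$ if and only if $\beta\to0$.*

*(iii) $\mathbb E\|\bar f^0_n-f_\tau\|_1\to0$ whenever $\gamma\to0$.*

For a source exponent $r\in((\alpha-1)/(2\alpha),1]$, Gu et al. [2025, Corollary 1] recommend $\zeta=1-\alpha/(2r\alpha+1)$. This equals $\zeta_c$ in the classical case $r=1/2$, and it lies in $(\zeta_c/2,\zeta_c)$ for $r$ slightly below $1/2$.

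For $\zeta<\zeta_c$, the residuals are typically far larger than $\tau$, so the behaviour of $\Phi_x$ at infinity matters. The next lemma says that there $\Phi_x$ is symmetric about the conditional mean.

**Lemma 1.** *Under Assumption 3, the odd function $\Psi_x(y)=\Phi_x(y)-\Phi_x(-y)$ satisfies $|\Psi_x'(y)|\lesssim(1+|y|)^{-2}$ and $|\Psi_x(y)|\lesssim(1+|y|)^{-1}$, uniformly in $x$.*

Our main result locates the centre of $\bar f_n$ to within $o(1)$, although its fluctuations diverge.

**Theorem 2** (Change of estimand). *Suppose Assumptions 1–4 hold with $\nu>1$. Let $\gamma\asymp n^{-\zeta}$ with $\zeta_c/2<\zeta<\zeta_c$, and set*
$$\omega_n=\beta^{-1/10}+\sqrt{\gamma\beta}\asymp n^{-(\zeta_c-\zeta)/10}+n^{-(\zeta-\zeta_c/2)} .$$
*Then for every $\eta>0$,*
$$\|\mathbb E\bar f_n-f^\star\|_1\le\sup_{\|\phi\|_\infty\le1}\mathbb E\Big|\int(\bar f_n-f^\star)\,\phi\Big|\lesssim n^\eta\omega_n .$$

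The proof approximates (1) by a diffusion and compares two copies driven by opposite noise. Lemma 1 and an anti-concentration bound show that little force moves their midpoint away from $f^\star$. The main difficulty is to find a restoring force, because the Huber loss is affine at almost all residuals. We obtain one by showing that the error changes sign on most small cubes.

A single run can therefore be smoothed into a consistent estimator of the mean.

**Corollary 1** (Mean regression with a fixed threshold). *In the setting of Theorem 2, let $\check f_n(x)$ be the average of $\bar f_n$ over the cube of side $\omega_n^{1/(d+1)}$ centred at $x$. Then $\mathbb E\|\check f_n-f^\star\|_1\lesssim n^\eta\omega_n^{1/(d+1)}$.*

The estimator also inherits the sensitivity of the mean to outliers.

**Corollary 2** (Loss of robustness). *In the setting of Theorem 2, let $e\sim N(0,\sigma^2)$ be independent of $X$. Shift each response by a fixed $y\in\mathbb R$, independently with probability $\varepsilon^\star\in(0,1/2)$. Then*
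$$\lim_n\|\mathbb E\bar f_n-f^\star\|_1=\varepsilon^\star|y|,\qquad\text{whereas}\qquad \sup_y\,\lim_n\mathbb E\|\bar f^0_n-f^\star\|_1<\infty .$$

Thus the bounded influence function of the Huber minimizer [Gu et al., 2025, Appendix J.2] does not guarantee that the private algorithm is robust.

## 5 Example

Take $d=1$, $\alpha=4$ (Matérn smoothness $3/2$) and $\tau=1$. Let $e$ equal $-1/2$ with probability $0.9$ and $9/2$ with probability $0.1$. The Huber location solves $0.9(y+1/2)=0.1$, so $f_\tau=f^\star-7/18$.

The non-private estimator converges to $f^\star-7/18$ for every $\zeta\in(0,1)$. The private estimator does the same for $\zeta\in(1/5,1)$. For $\zeta\in(1/10,1/5)$ it converges weakly to $f^\star$, at every fixed privacy budget. The step sizes recommended by Gu et al. fall in this last range when $31/72<r<1/2$.

# Appendix

## A Limitations

The threshold $\zeta_c$ is sharp. We do not identify the centre of the estimator at $\zeta=\zeta_c$ or for $\zeta\le\zeta_c/2$, and Theorem 2 does not cover kernels with $\nu\le1$. The rates in Theorem 2 and Corollary 1 are not claimed to be optimal. The results concern the functional recursion (1), rather than its implementation on a fixed grid.

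## B Technical proofs

### B.1 Preliminaries

Let $g_x=\Phi_x'$. This function is nondecreasing, 1-Lipschitz and bounded by $\tau$, and its slope is at least $\kappa$ on $[-\tau/2,\tau/2]$. Define
$$R(f)=\int\Phi_x(f-f^\star)\,p,\qquad R'(f)h=\int g_x(f-f^\star)\,h\,p .$$
The functional $R$ is convex, nonnegative and Lipschitz on $L^1$, and $\|f\|_1\lesssim1+R(f)$. Its gradient in $\mathcal H$ is the convolution $\nabla R(f)=K*\{g(f-f^\star)p\}$, which has norm at most $\tau B$. Convexity and smoothness give
$$R'(f_1)(f_2-f_3)\ge R(f_2)-R(f_3)-\tfrac{p_+}2\|f_1-f_2\|_2^2. \tag{2}$$

Put $\theta=\gamma s^2/2$. Let $W$ be a Wiener process, independent of the data, such that $W_t$ has covariance $2\theta tK$ and $W_{k\gamma}-W_{(k-1)\gamma}=\gamma\xi_k$. Then
$$\hat f_k=W_{k\gamma}-\gamma\sum_{i<k}\nabla R(\hat f_i)+M_k, \tag{3}$$
where, conditionally on $W$, $M_k$ is an $\mathcal H$-valued martingale with increments of norm at most $2\gamma\tau B$.

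Since $\mathbb E\|\hat f_n\|_1/n\lesssim\gamma$, we may redefine $\bar f_n$ as the average over $0\le k<n$. This changes none of the claims.

For $J\ge1$, let $\Pi_J$ project onto the frequencies $|j|_\infty\le J^{1/d}$. Its rank is of order $J$ and at most $3^dJ$, and
$$\|\Pi_Jh\|^2\lesssim J^\alpha\|h\|_2^2,\qquad \mathbb E\|W_t-\Pi_DW_t\|_2^2\lesssim\theta TD^{1-\alpha}\asymp s^2\beta^2\quad(t\le T). \tag{4}$$
Fix an integer $m>\alpha d$.

### B.2 Proof of Theorem 1

**Upper bounds.** As in Song et al. [2021] and Li et al. [2022], only the leading noise directions are charged to the potential. Let $U_k=W_{k\gamma}-\Pi_DW_{k\gamma}$ and $G_k=\hat f_k-U_k\in\mathcal H$. For $h\in\mathcal H$,
$$\mathbb E\|G_{k+1}-h\|^2\le\mathbb E\|G_k-h\|^2-2\gamma\,\mathbb ER'(\hat f_k)(\hat f_k-h-U_k)+C\gamma^2(1+s^2D).$$
By convexity, $R'(\hat f_k)(\hat f_k-h-U_k)\ge R(\hat f_k)-R(h+U_k)$. Summing and using (4), for every $n_0\le n$,
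$$\frac1{n_0}\sum_{k<n_0}\mathbb ER(\hat f_k)\le R(h)+\frac{\|h\|^2}{2n_0\gamma}+C\gamma+C(s+s^2)\beta. \tag{5}$$
Taking $h=0$ gives the upper bound in (i).

Suppose $\beta\to0$, or $s=0$ and $\gamma\to0$. Since $\mathcal H$ is dense in $L^1$, (5) gives $\mathbb ER(\bar f_n)\to R(f_\tau)$. The nonnegative excess $\Phi_x(\bar f_n-f^\star)-\min\Phi_x$ therefore tends to zero in $L^1(\mathbb P\otimes dx)$. Convexity and uniqueness of the minimizer imply that $\bar f_n\to f_\tau$ in measure. Also, $|\bar f_n|$ is at most a constant times one plus this excess, so it is uniformly integrable. This proves (iii) and sufficiency in (ii).

**Lower bound.** Let $\Delta$ be the $m$-th finite difference with spacing $\ell$ in the first coordinate, where $w=\ell^d=c/D$ and $c$ is a small constant. Its Fourier multiplier has modulus $|2\sin(\pi\ell j_1)|^m\lesssim\min\{1,\ell|j|\}^m$. Average (3) over $k$ and apply $\Delta$ to the three terms.

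- The first term is, at each $x$, a centred Gaussian with variance $\gtrsim\gamma Tw^{\alpha-1}=c^{\alpha-1}\beta^2$.
- The second has $L^2$ norm $\lesssim Tw^\alpha=c^\alpha\beta$.
- The third has mean squared $L^2$ norm $\lesssim n\gamma^2\|\Delta K_0\|_2^2\lesssim\gamma Tw^{2\alpha-1}\le c^{2\alpha-1}\beta^2$.

Adding a constant cannot decrease the mean absolute value of a centred Gaussian. For small enough $c$ we obtain
$$2^m\,\mathbb E\|\bar f_n-h\|_1\ge\mathbb E\|\Delta(\bar f_n-h)\|_1\gtrsim\beta .$$
This completes (i) and gives necessity in (ii). ∎

### B.3 Proof of Theorem 2

*Proof of Lemma 1.* For $y\ge2\tau$, Chebyshev's inequality gives $|g_x(\pm y)\mp\tau|\lesssim y^{-2}$. This bounds $\Psi_x'(y)=g_x(y)+g_x(-y)$. By dominated convergence, $\Psi_x(y)\to-2\tau\,\mathbb E(e\mid X=x)=0$ as $y\to\infty$. Integrating $\Psi_x'$ from infinity gives the second bound. ∎

Fix a small $\eta>0$. Write $a\lessapprox b$ if $a\le Cn^{c\eta}b$, where $c$ depends only on $\alpha$ and $C$ may depend on $\eta$. It suffices to prove the theorem with the bound $\lessapprox\omega_n$.

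Define the diffusion, its error and its Bregman divergence by
$$F_t=W_t-\int_0^t\nabla R(F_u)\,du,\qquad v_t=F_t-f^\star,\qquad \mathcal B_t(h)=R(F_t+h)-R(F_t)-R'(F_t)h .$$
The equation is well posed in $C(\mathbb T^d)$ because $\nabla R$ is Lipschitz.

The first of three lemmas is an approximate integration by parts formula. Its proof controls Fisher information by entropy production, an idea from Guo et al. [1988]. For $V(f)=\sum_i\chi_i(f)\phi_i$ with $\phi_i\in\mathcal H$, write $\operatorname{div}V=\sum_i\partial_{\phi_i}\chi_i$.

**Lemma 2.** *There is a deterministic function $I$ with $\int_1^TI(t)\,dt\lesssim\beta\log n$ such that the following holds for almost every $t\in[1,T]$. If $V$ has at most $3^dD$ terms, and each $\chi_i$ is bounded and $C^1$ on $C(\mathbb T^d)$ with bounded derivative, then*
$$\big|\mathbb E[\theta\operatorname{div}V(F_t)-R'(F_t)V(F_t)]\big|\le\big(I(t)\,\mathbb E\|V(F_t)\|^2\big)^{1/2}.$$

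*Proof.* First replace $W$, $\nabla R$ and $V$ by their images under $\Pi_J$, with $J\ge D$. Then $F$ is a Langevin diffusion in a Euclidean space of dimension $N$. The implied constants below do not depend on $J$.

Let $U=W-\Pi_DW$. Itô's formula, convexity and (4) give, for $t\le T$,
$$\tfrac12\mathbb E\|F_t-U_t\|^2+\int_0^t\mathbb ER(F_u)\,du\le\int_0^t\mathbb ER(U_u)\,du+3^dD\theta t\lesssim t\beta .$$
Consequently, every orthogonal projection $P$ of rank at most $3^dD$ satisfies
$$\mathbb E\|PF_t\|^2\lesssim t\beta. \tag{6}$$
Set
$$q(t)=2N\theta t-\mathbb E\|F_t\|^2=2\int_0^t\mathbb ER'(F_u)F_u\,du .$$
Since $|R'(F)F|\lesssim\|F\|_1$, the bound on $\int\mathbb ER(F_u)\,du$ gives $|q(t)|\lesssim t\beta$. For $t\le1$ we also have $|q(t)|\lesssim t^{3/2}$, because $\mathbb E\|F_u\|_1\lesssim\sqrt u$.

We use the entropy dissipation identity for a convex potential [Ambrosio et al., 2008, Section 11.2]. For $t>0$, $F_t$ has a density $\rho_t$ with finite Fisher information. The free energy $\mathbb ER(F_t)+\theta\int\rho_t\log\rho_t$ is locally absolutely continuous with derivative $-\mathbb E\|\mathsf w_t\|^2$, where
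$$\mathsf w_t=-\nabla R(F_t)-\theta\nabla\log\rho_t(F_t).$$
Adding $\frac{N\theta}2\log(4\pi e\theta t)$ to the free energy gives
$$\mathcal E(t)=\mathbb ER(F_t)+\theta\,\mathrm{KL}\big(\rho_t\,\|\,\mathrm{Law}(W_t)\big)+\frac{q(t)}{4t}.$$
Hence $\mathcal E(T)\ge q(T)/(4T)$. Girsanov's theorem bounds the divergence by $t\tau^2B^2/(4\theta)$, so $\mathcal E(0+)=R(0)$.

Integration by parts gives $\mathbb E\langle\mathsf w_t,F_t\rangle=N\theta-q'(t)/2$. Expanding the square, the terms containing $N$ cancel:
$$\mathbb E\Big\|\mathsf w_t-\frac{F_t}{2t}\Big\|^2=-\mathcal E'(t)+\frac{q'(t)}{2t}-\frac{q(t)}{4t^2}.$$
The integral of this quantity over $(0,T]$ is at most
$$R(0)+\frac{q(T)}{4T}+\int_0^T\frac{q(t)}{4t^2}\,dt\lesssim\beta\log n .$$

The expectation in the lemma equals $\mathbb E\langle V,\mathsf w_t\rangle$. By (6), the claim holds in the truncated model with
$$I_J(t)=C\beta/t+2\,\mathbb E\|\mathsf w_t-F_t/(2t)\|^2 .$$
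As $J\to\infty$, $\Pi_JW\to W$ uniformly in probability, so the truncated diffusions converge uniformly by Gronwall's inequality. Bounded convergence and Fatou's lemma give the result with $I=\liminf_JI_J$. ∎

The next lemma shows that the law of $v_t(x)$ is nearly flat near zero. Let $b_t^2=\beta^{-2}\{1+D^\alpha I(t)\}$, so that $T^{-1}\int_1^Tb_t^2\,dt\lessapprox\beta^{-2}$.

**Lemma 3.** *Let $k_x(y)$ be bounded and measurable, and continuous and odd in $y$. Suppose it vanishes for $|y|\ge A$ and $\int|k_x(y)|\,dy\le1$. Then for almost every $t\in[1,T]$,*
$$\Big|\mathbb E\int k_x(v_t(x))\,dx\Big|\lesssim A^{1/2}b_t^{3/2}.$$

*Proof.* Let $\chi_x(y)$ be bounded, with a bounded derivative that is continuous in $y$. Take $V(f)=\Pi_D[x\mapsto\chi_x(f(x)-f^\star(x))]$. The kernel of $\Pi_D$ is constant on the diagonal, so
$$\operatorname{div}V(F_t)=\operatorname{rank}(\Pi_D)\int\chi_x'(v_t).$$
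Now $\theta\operatorname{rank}(\Pi_D)\asymp\beta$ and $|R'(F_t)V|\lesssim\|V\|_2$. Lemma 2 and (4) therefore give
$$\Big|\mathbb E\int\chi_x'(v_t)\Big|\lesssim b_t\Big(\mathbb E\int\chi_x(v_t)^2\Big)^{1/2}.$$
The choice $\chi_x(y)=\tanh(y/A)$ yields $\mathbb E|\{x:|v_t(x)|\le A\}|\lesssim Ab_t$. Next choose $\chi_x(y)=\int_{-\infty}^yk_x$. This is bounded by one and, since $k_x$ is odd, vanishes outside $[-A,A]$. The claim follows. ∎

The last lemma supplies the restoring force. Let $t_0=T/\beta^2=D^\alpha/\beta\ge1$. For a path $h=(h_t)$ in $\mathcal H$, put
$$\|h\|_*=\frac1T\int_{t_0}^T\|h_t\|_1\,dt,\qquad \mathcal N(h)=\int_0^T\mathcal B_t(h_t)\,dt+\frac1T\int_0^T\|h_t\|^2\,dt .$$

**Lemma 4.** *There is a random variable $\Gamma$ with $\mathbb E\Gamma\lessapprox D^{-\alpha}$ such that, almost surely and simultaneously for all paths $h$,*
$$\|h\|_*\lesssim\mathcal N(h)/T+\sqrt{\Gamma\,\mathcal N(h)} .$$
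*In particular, if a random path satisfies $\mathbb E\mathcal N(h)\lessapprox\lambda D^\alpha$, then $\mathbb E\|h\|_*\lessapprox\lambda/\beta+\sqrt\lambda$.*

*Proof.* Let $\mathcal P$ be the polynomials of degree at most $m$, and let $\mathcal C^\varsigma$ be the Hölder–Zygmund spaces. We use three standard facts [Dupont and Scott, 1980; Schmeisser and Triebel, 1987, Chapter 3].

**(F1)** If $1<\varsigma<m$, $u\in\mathcal C^\varsigma$ and $Q$ is a cube of side $\ell$, then some $P\in\mathcal P$ satisfies
$$\sup_Q\{|u-P|+\ell|\nabla(u-P)|\}\lesssim\ell^\varsigma\|u\|_{\mathcal C^\varsigma}.$$
Convolution with $K$ maps $L^\infty$ to $\mathcal C^{\alpha d}$, so $\|F_t-W_t\|_{\mathcal C^{\alpha d}}\lesssim t$. Also, $W_t/\sqrt{\gamma t}$ has a fixed Gaussian law on $\mathcal C^{\nu-\eta}$. We take $\eta<\nu-1$.

**(F2)** For $h\in\mathcal H$, let $E_Q=\inf_{P\in\mathcal P}\sup_Q|h-P|$. For disjoint cubes, $\sum_Q|Q|^{1-\alpha}E_Q^2\lesssim\|h\|^2$.

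**(F3)** Let $\phi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube of half the volume. For disjoint cubes of volume $w$, $\|\sum c_Q\phi_Q\|^2\lesssim w^{1-\alpha}\sum c_Q^2$.

Fix $t\in[t_0,T]$ at which Lemma 2 holds, and write $v=v_t$. Set
$$D_t=(t/\gamma)^{1/(1+\alpha)},\qquad a=n^{-\eta}\gamma D_t,\qquad c_0=p_-/(32p_+).$$
Choose dyadic volumes $w_0\asymp n^{2\eta}/D_t$ and $w_1\asymp n^{-\eta/\alpha}/D_t$, so that $tw_1^\alpha\asymp a$. Since $\gamma D_t\ge\beta^{(\alpha-1)/(\alpha+1)}$, for small $\eta$ we have $a\to\infty$ and $w_0\to0$ uniformly in $t$.

**Step 1: $v$ is rarely small.** Let $\Omega_t$ be the event that $\|W_t\|_{\mathcal C^{\nu-\eta}}\le n^\eta\sqrt{\gamma t}$ and
$$|Q\cap\{|v|\le2a\}|\le c_0|Q|\quad\text{for all dyadic } Q\text{ with }|Q|\ge w_1. \tag{7}$$
We claim that $\mathbb P(\Omega_t^c)\lesssim1/n$. Fernique's theorem handles the first condition.

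For (7), it suffices to treat $|Q|=w_1$. By (F1), $F_t-W_t$ is within $Ca$ on $Q$ of a polynomial bounded by $Ct$ there. These polynomials have a deterministic 1-net of size $n^{O(1)}$. By a union bound over cubes and net points, it is enough to show that, for deterministic $u$, the set
$$S=\{x\in Q:|W_t(x)-u(x)|\le C'a\}$$
has volume above $c_0|Q|$ with probability smaller than any fixed power of $1/n$.

Place a uniformly shifted regular grid of $N$ points in $Q$. If $|S|>c_0|Q|$, then with probability at least $c_0/2$ over the shift, at least $c_0N/2$ grid points lie in $S$.

Let $Q'$ be the cube of volume $w_1/N$ centred at a grid point $x$, and let $x_i$ be the other grid points. Pairing with $\phi_{Q'}$ shows that $\|K_x-\sum c_iK_{x_i}\|\ge1/\|\phi_{Q'}\|$ for all coefficients $c_i$. By (F3), the variance of $W_t(x)$ given the other grid values is therefore $\gtrsim\gamma t(w_1/N)^{\alpha-1}$. Moreover,
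$$a/\sqrt{\gamma tw_1^{\alpha-1}}\asymp(w_1D_t)^{(\alpha+1)/2}\lesssim n^{-\eta/2}.$$
Successive conditioning and a union bound over subsets of the grid give $\mathbb P(|S|>c_0|Q|)\le C_Nn^{-c_0N\eta/4}$. A large constant $N$ proves the claim.

**Step 2: most cubes contain both signs.** Call $Q$ *balanced* if $\{v>0\}$ and $\{v<0\}$ each fill at least a fraction $c_0$ of it. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. For the dyadic cubes of one volume $w\gtrsim w_0$, define
$$z_Q=\Big(\frac{\int\chi(v/a)\phi_Qp}{\int\phi_Qp}-\frac34\Big)_+,\qquad V=\sum_Qz_Q^k\phi_Q,\qquad \bar z=w\sum_Q\mathbb Ez_Q^k,$$
where $k\ge\max\{2,1/\eta\}$ is a fixed integer. There are at most $D$ such cubes.

If $z_Q>0$, then $v>a$ on three quarters of $Q$, measured with weight $\phi_Qp$. On that set $g_x(v)\ge2\tau/3$, so
$$R'(F_t)\phi_Q\ge\tfrac\tau4\int\phi_Qp\gtrsim w .$$
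Also, $|\partial_{\phi_Q}z_Q^k|\lesssim z_Q^{k-1}/a$ and $\theta/a\lesssim n^{-\eta}w$. Lemma 2, (F3) and Jensen's inequality give
$$\bar z\lesssim n^{-\eta}\bar z^{1-1/k}+\{I(t)w^{-\alpha}\bar z\}^{1/2},\qquad\text{hence}\qquad \bar z\lesssim n^{-1}+I(t)w^{-\alpha}.$$

On $\Omega_t$, if $\{v<0\}$ fills less than a fraction $c_0$ of $Q$, then (7) gives $z_Q\ge1/8$. The same argument applies to the other sign. Thus
$$\mathbb E\Big[1_{\Omega_t}\sum_{Q\text{ unbalanced},\ |Q|=w}|Q|^{1+\alpha}\Big]\lesssim n^{-1}+I(t). \tag{8}$$

**Step 3: a partition.** By Markov's inequality for polynomials, there is a constant $L$ such that every $P\in\mathcal P$ oscillates by at most $\frac12\sup_Q|P|$ on each generation-$L$ dyadic subcube $Q'$ of $Q$. For any function $u$, it follows that
$$\sup_Q|P|\le2\max_{Q'}\inf_{Q'}|u|+2\sup_Q|u-P|. \tag{9}$$
Call $Q$ *good* if all these subcubes are balanced.

If $\Omega_t$ fails or the unit cube is not good, set $Z_t=1$. Otherwise start from the unit cube, and split a cube whenever its volume exceeds $w_0$ and all its children are good. This produces a partition $\mathcal Q$ into good cubes of volume at least $w_0$. Set $Z_t=\sum_{Q\in\mathcal Q}|Q|^{1+\alpha}$.

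Each $Q\in\mathcal Q$ with $|Q|>w_0$ contains an unbalanced subcube of generation $L+1$. A unit cube that is not good contains one of generation $L$. Summing (8) over $O(\log n)$ scales gives
$$\mathbb EZ_t\lesssim w_0^\alpha+\{n^{-1}+I(t)\}\log n .$$
Since $T^{-1}\int_0^TD_t^{-\alpha}dt=(1+\alpha)D^{-\alpha}$, the variable $\Gamma=n^{2\eta}T^{-1}\int_{t_0}^TZ_t\,dt$ satisfies $\mathbb E\Gamma\lessapprox D^{-\alpha}$.

**Step 4: coercivity.** By Cauchy–Schwarz in time, it remains to show that for all $h\in\mathcal H$,
$$\|h\|_1\lesssim\mathcal B_t(h)+\big[Z_t\{n^{2\eta}T\mathcal B_t(h)+\|h\|^2\}\big]^{1/2}. \tag{10}$$
This is trivial when $Z_t=1$, so assume that the partition exists.

Let $Q\in\mathcal Q$ have side $\ell$, and put $\Lambda_Q=n^{2\eta}T|Q|^\alpha\ge1$. Apply (F1) to $F_t-W_t$ and to $W_t$, and use $f^\star\in C^1$. Since $|Q|\ge1/D_t$, some $P\in\mathcal P$ satisfies
$$\sup_Q\{|v-P|+\ell|\nabla(v-P)|\}\lesssim t|Q|^\alpha+n^{2\eta}\sqrt{\gamma t}\,|Q|^{(\alpha-1)/2}+1\lesssim\Lambda_Q .$$
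The function $v$ has a zero in every $Q'$, so (9) gives $\sup_Q|P|\lesssim\Lambda_Q$. Markov's inequality then yields $\ell\sup_Q|\nabla v|\lesssim\Lambda_Q$.

Choose $Q'$ to maximize $y=\inf_{Q'}|h|$, and suppose that $y>0$. By symmetry, assume $h\ge y$ on $Q'$. Put $y'=\max\{y,\tau\}/2$ and $G=Q'\cap\{-y'<v<0\}$. We claim that
$$|G|\gtrsim|Q|\min\{1,y'/\Lambda_Q\}.$$
This is clear if $|G|\ge c_0|Q'|/2$. Otherwise, since $Q'$ is balanced, the truncation of $v$ to $[-y',0]$ takes each endpoint value on at least a fraction $c_0/2$ of $Q'$. The $L^1$ Poincaré inequality gives
$$y'|Q|\lesssim\ell\int_G|\nabla v|\lesssim\Lambda_Q|G|,$$
which proves the claim.

On $G$, the integrand of $\mathcal B_t(h)$ is at least $p_-\int_0^y\{g_x(v+u)-g_x(v)\}\,du$. If $y\le\tau$, the slope bound on $g_x$ makes this $\gtrsim y^2$. If $y>\tau$, the difference is at least $\kappa\tau/4$ for $u\ge3y/4$, so the integral is $\gtrsim y$. The contribution $\mathcal B_Q$ of $Q$ to $\mathcal B_t(h)$ therefore satisfies
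$$\mathcal B_Q\gtrsim|Q|\min\{y,y^2/\Lambda_Q\}.$$
This also holds when $y=0$. Applying (9) to $h$, we obtain
$$\int_Q|h|\le|Q|(2y+3E_Q)\lesssim\mathcal B_Q+(|Q|\Lambda_Q\mathcal B_Q)^{1/2}+|Q|E_Q .$$
Sum over $\mathcal Q$, and use Cauchy–Schwarz, (F2) and $\sum|Q|\Lambda_Q=n^{2\eta}TZ_t$. This proves (10). ∎

*Proof of Theorem 2.* The first inequality follows by taking $\phi=\operatorname{sign}(\mathbb E\bar f_n-f^\star)$. For the second, let $\bar v=T^{-1}\int_{t_0}^Tv_t\,dt$. We apply Lemma 4 three times.

**Discretization component.** Define
$$\tilde f_t=W_t-\int_0^t\nabla R(\hat f_{\lfloor u/\gamma\rfloor})\,du+M_{\lfloor t/\gamma\rfloor},\qquad h_t=\tilde f_t-F_t\in\mathcal H .$$
By (3), $\tilde f_{k\gamma}=\hat f_k$, and $\mathbb E\|\tilde f_t-\hat f_{\lfloor t/\gamma\rfloor}\|_2^2\lesssim\gamma^2$. Between jumps, (2) gives
$$\tfrac12\tfrac d{dt}\|h_t\|^2\le-\mathcal B_t(h_t)+\tfrac{p_+}2\|\tilde f_t-\hat f_{\lfloor t/\gamma\rfloor}\|_2^2 .$$
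Each jump is conditionally centred and adds $O(\gamma^2)$ to $\mathbb E\|h_t\|^2$. Hence $\mathbb E\mathcal N(h)\lesssim\gamma T=\gamma\beta D^\alpha$, and Lemma 4 gives $\mathbb E\|h\|_*\lessapprox\sqrt{\gamma\beta}$.

By (5) with $n_0=\lceil t_0/\gamma\rceil$, the times before $t_0$ contribute $O(\beta t_0/T)=O(1/\beta)$ to the average. Therefore
$$\mathbb E\|\bar f_n-f^\star-\bar v\|_1\lessapprox\sqrt{\gamma\beta}+1/\beta. \tag{11}$$

**Bias component.** Let $F^-$ be the diffusion driven by $-W$, and let $v^-=F^--f^\star$, which has the same law as $v$. Put $h_t=-(v_t+v_t^-)$. The noise cancels, so $h_t\in\mathcal H$, with
$$h_0=2f^\star,\qquad \dot h_t=\nabla R(F_t)+\nabla R(F_t^-).$$
Note that $F_t+h_t=f^\star-v_t^-$ and $F_t^-+h_t=f^\star-v_t$. Using the definition of $\mathcal B_t$ at $F_t$ and convexity at $F_t^-$, we obtain
$$\tfrac12\tfrac d{dt}\|h_t\|^2+\mathcal B_t(h_t)\le-\int\{\Psi_x(v_t)+\Psi_x(v_t^-)\}\,p. \tag{12}$$

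Let $A=\beta^{3/5}$. Write $\Psi_x=\Psi_x^{(1)}+\Psi_x^{(2)}$, where $\Psi_x^{(2)}$ agrees with $\Psi_x$ outside $(-A,A)$ and is linear on $[-A,A]$. Both parts are odd.

By Lemma 1, $\Psi_x^{(2)}$ is $O(A^{-2})$-Lipschitz, so
$$|\Psi_x^{(2)}(v_t)+\Psi_x^{(2)}(v_t^-)|\lesssim A^{-2}|h_t| .$$
Lemma 1 also gives $\int|\Psi_x^{(1)}(y)|\,dy\lesssim\log A$. Applying Lemma 3 to $k_x=p(x)\Psi_x^{(1)}/(C\log A)$,
$$\Big|\mathbb E\int\Psi_x^{(1)}(v_t)\,p\Big|\lessapprox A^{1/2}b_t^{3/2},$$
and the same holds for $v_t^-$. For $t\le t_0$ we use only that $\Psi_x$ is bounded.

Let $\mu=\mathbb E\|h\|_*$, which is finite because $\|h_t\|\lesssim1+T$. Taking expectations in (12) and integrating,
$$\mathbb E\mathcal N(h)\lessapprox1+t_0+T\big(A^{1/2}\beta^{-3/2}+A^{-2}\mu\big)\lesssim D^\alpha\beta^{-1/5}(1+\mu).$$
Lemma 4 gives $\mu\lessapprox\beta^{-1/10}(1+\mu)$. Since $\beta$ grows polynomially in $n$, for small $\eta$ the term in $\mu$ on the right can be absorbed. Finally, $\mathbb Eh_t=-2\,\mathbb Ev_t$, so
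$$\|\mathbb E\bar v\|_1\le\mu/2\lessapprox\beta^{-1/10}. \tag{13}$$

**Variance component.** Fix $\phi$ with $\|\phi\|_\infty\le1$, and regard $\Xi=\int\bar v\phi$ as a function of $W$. A Cameron–Martin shift of norm $\lambda$ adds $\sqrt{2\theta}\int_0^tk_u\,du$ to $W_t$, where $\int_0^T\|k_u\|^2du=\lambda^2$. By convexity, the resulting change $h_t$ in $F_t$ satisfies
$$\tfrac12\tfrac d{dt}\|h_t\|^2+\mathcal B_t(h_t)\le\sqrt{2\theta}\,\|k_t\|\,\|h_t\| .$$
It follows that $\|h_t\|\le\sqrt{2\theta T}\lambda$ and $\mathcal N(h)\le4\theta T\lambda^2$. In particular, $\Xi$ is Lipschitz along Cameron–Martin directions.

Such a function has a Malliavin gradient, and the Gaussian Poincaré inequality bounds its variance by the expected squared norm of that gradient [Bogachev, 1998, Chapter 5]. Letting $\lambda\to0$ in Lemma 4 shows that this squared norm is $\lesssim\theta T\Gamma$. Hence
$$\operatorname{Var}\Xi\lesssim\theta T\,\mathbb E\Gamma\lessapprox\gamma\beta. \tag{14}$$
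Combining (11), (13) and (14) proves the theorem. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 2 to the indicator of each cube of side $\ell$. Since $f^\star$ is Lipschitz, the local average has $L^1$ risk $\lesssim\ell^{-d}n^\eta\omega_n+\ell$. Take $\ell=\omega_n^{1/(d+1)}$. ∎

*Proof of Corollary 2.* For each fixed $y$, the contaminated model has conditional mean $f^\star+\varepsilon^\star y\in\mathcal H$ and an everywhere positive error density. It therefore satisfies Assumptions 3 and 4, and Theorem 2 gives the first limit.

Its Huber function is $f^\star+b$, where
$$(1-\varepsilon^\star)\,\mathbb E\psi(b-e)+\varepsilon^\star\,\mathbb E\psi(b-e-y)=0 .$$
Thus $|\mathbb E\psi(b-e)|\le\tau\varepsilon^\star/(1-\varepsilon^\star)<\tau$, which bounds $|b|$ independently of $y$. Theorem 1(iii) gives the second claim. ∎
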